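# Fair ε-Nets under Two Protected Attributes: The Quadratic Cost of Meeting Every Quota

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\varepsilon$-net can be made proportional for one protected attribute at no asymptotic cost, as Zhou, Zhao, Cai and Zhang showed by target-stratified sampling. We ask what happens when the same summary must be proportional for several attributes. We call a summary *quota-fair* if every group receives its proportional share rounded up or down. The size of the summary may be chosen freely.

For two attributes with $k$ groups in total and VC dimension $d\ge2$, we prove that the worst-case size of a smallest quota-fair $\varepsilon$-net is
$$\Theta\left(\frac d\varepsilon\log\frac1\varepsilon+\min\left\{\frac{\sqrt{dk}}{\varepsilon},\frac d{\varepsilon^2}\right\}\right).$$
Thus a size independent of the data and of $k$ always suffices, but it is quadratic in $1/\varepsilon$, even for intervals on a line. Our construction is deterministic, runs in polynomial time, and also meets the quota of every intersectional group. The extra cost disappears if the allowed error of one record is raised to $1+\eta$ for any fixed $\eta>0$. For three attributes, a quota-fair net may need a quarter of the dataset, even for constant $\varepsilon$.

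## I. Introduction

An $\varepsilon$-net of a dataset contains a record from every query range that holds an $\varepsilon$ fraction of the data. For ranges of VC dimension $d$, there is always one of size $O(A_\varepsilon)$ [3], where
$$A_\varepsilon=\frac d\varepsilon\ln\frac1\varepsilon .$$
Dehghankar, Sintos and Asudeh [2] introduced fair nets, whose group proportions are prescribed. Zhou, Zhao, Cai and Zhang [1] showed that fixing the group counts before sampling gives a net of size $O(A_\varepsilon)$ under demographic parity.

The analysis in [1] concerns a single partition of the data with integral target counts. The experiments there go further in two ways: they round non-integral targets, and they combine attributes such as sex and race by stratifying on their intersections. These two steps interact. If each intersection is rounded on its own, the errors can accumulate within a group. If the intersections are rounded to protect the group totals, then many of them may be emptied together, and a heavy range may be lost.

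With non-integral targets, the natural requirement is the quota rule of apportionment: each group gets the floor or the ceiling of its share. For two attributes, sets of every size with this property exist [5]. Nets of a prescribed size need not. Suppose that the groups of the two attributes alternate around a long cycle, with equally many records in each intersection of neighboring groups. At the size where every share equals one, a fair set uses only the odd intersections or only the even ones. Either way it misses half of the data.

The size of a net, however, is ours to choose, and other sizes leave the groups some room. This suggests the following question.

> Is there always a small $\varepsilon$-net that meets the quotas of several attributes at once, and how small can it be?

### A. Contributions

- **A tight bound for two attributes.** Let
$$B(\varepsilon,d,k)=A_\varepsilon+\min\{\sqrt{dk}/\varepsilon,\ d/\varepsilon^2\}.$$
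We construct a quota-fair $\varepsilon$-net of size $O(B)$ and prove that $\Omega(B)$ points can be necessary (Theorems III.1 and IV.1, Corollary IV.1). A second attribute is therefore free exactly when $k=O(d\log^2(1/\varepsilon))$. The lower bound $\Omega(d/\varepsilon^2)$ holds for axis-parallel boxes in $\mathbb R^d$, the type of workload used in [1].

- **The cost comes from the quota rule.** Quota-fairness says that each count is at distance less than $1$ from its share. If distance less than $1+\eta$ is allowed, then size $O(A_\varepsilon/\eta)$ suffices (Corollary III.2).

- **Three attributes admit no small summary.** There are $n$ points on a line for which every quota-fair $\frac1{15}$-net for intervals has more than $n/4$ points (Theorem IV.2).

**Table I.1.** Worst-case net size under demographic parity.

| Setting | Size | Source |
|---|---|---|
| One attribute, integral targets | $O(A_\varepsilon)$ | [1], [2] |
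| One attribute, quota-fair | $O(A_\varepsilon)$ | Corollary III.2 |
| Two attributes, error below $1+\eta$ | $O(A_\varepsilon/\eta)$ | Corollary III.2 |
| Two attributes, quota-fair, $k$ groups | $\Theta(B(\varepsilon,d,k))$ | Corollary IV.1 |
| Two attributes, quota-fair, $k$ unrestricted | $\Theta(d/\varepsilon^2)$ | Corollary IV.1 |
| Three attributes, quota-fair | $\Theta(n)$ | Theorem IV.2 |

### B. Related Work

Haussler and Welzl [3] proved the bound $O(A_\varepsilon)$, and Komlós, Pach and Woeginger [4] showed that it is tight. The fair nets of [1], [2] use one attribute. Selection under several attributes has been studied for committees [13] and for nearest-neighbor queries [14]. There the size is given and no range family has to be hit.

Rounding a two-way table together with its margins is known as controlled rounding [5]. It can fail for three-way tables [6]. The dependent rounding of Gandhi et al. [7] meets all quotas in a bipartite graph, but its concentration bounds apply only to edges at a common vertex. Chekuri, Vondrák and Zenklusen [8] obtain concentration for arbitrary edge sets by leaving a fraction of the vertices unmatched.

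The closest technique is Bansal's sub-isotropic rounding [9]. It combines concentration with iterated rounding whenever the preserved constraints leave enough free dimensions. For several attributes it gives a constant additive error in the counts, which is larger than the quota rule permits. For matchings, Bansal creates free dimensions by deleting edges from long paths of degree-two vertices. He also points out the cycle obstruction described above.

We borrow both the dimension principle and the analysis of long paths. Our potential function is a deterministic form of that principle, in the spirit of [10]. The new steps are to choose the summary size so that few targets are nearly integral, and to cut long paths without violating any quota. The constant-size gadget in our three-attribute bound is a small case of the construction of Szabó and Tardos [12], read as a rainbow matching obstruction as in [15].

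### C. Organization

Section II gives the definitions and the results we quote. Section III constructs the nets. Section IV proves the lower bounds, and Section V concludes.

## II. Preliminaries

Let $(X,\mathcal R)$ be a finite range space with $n=|X|$ and VC dimension at most $d$, where $d\ge1$. An *$\varepsilon$-net* is a subset of $X$ that meets every $R\in\mathcal R$ with $|R|\ge\varepsilon n$. For $y\in\mathbb R^X$ and $Y\subseteq X$, write $y(Y)=\sum_{p\in Y}y_p$. For $y\in[0,1]^X$, let $F(y)=\{p:0<y_p<1\}$ be the set of *fractional points*.

**Definition II.1 (Attributes).** An *attribute* is a partition of $X$, and its parts are *groups*. We write $k$ for the total number of groups over all attributes. For two attributes, a *cell* is a nonempty intersection of one group from each.

**Definition II.2 (Quota-fairness).** Let $w$ be a probability distribution on $X$. At size $\lambda$, a set $Y\subseteq X$ has *target* $\lambda w(Y)$ and *quota* $[\lfloor\lambda w(Y)\rfloor,\lceil\lambda w(Y)\rceil]$. A set $S$ of size $\lambda$ is *quota-fair* if $|S\cap G|$ lies in the quota of $G$ for every group $G$. *Demographic parity* (DP) is the case of uniform $w$.

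For one attribute and integral targets, this is the fairness notion of [1], [2]. Under DP the whole set $X$ is a quota-fair net, so a smallest one exists.

We use the following known results.

**Lemma II.1 (Sauer–Shelah [16]; Haussler [11]).** On a set of at most $f$ points, where $f\ge d$, the ranges have at most $(ef/d)^d$ traces. For $0<\rho\le f$, a family of traces on at most $f$ points whose pairwise symmetric differences exceed $\rho$ has at most $e(d+1)(2ef/\rho)^d$ members.

**Lemma II.2 (Controlled rounding, cf. [5]).** For two attributes and $y\in[0,1]^X$, there is a set $S$ containing every point with $y_p=1$ such that $|S\cap Y|\in\{\lfloor y(Y)\rfloor,\lceil y(Y)\rceil\}$ whenever $Y$ is a group, a cell, or $X$.

This is integrality of circulations. Route $y_p$ from a source through the first group of $p$, its cell, an arc for $p$, and its second group, and then back to the source. Round every arc up or down.

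**Lemma II.3 ([4]).** For every sufficiently small $\varepsilon$, there is a finite range space of VC dimension at most $2$ whose $\varepsilon$-nets all have size $\Omega(\frac1\varepsilon\ln\frac1\varepsilon)$.

We will also use a simple observation repeatedly.

> $(\star)$ Suppose $Y$ contains at most one fractional point and $y(Y)$ lies in an interval with integer endpoints. Then $y(Y)$ stays in that interval under any change of the fractional coordinates within $[0,1]$.

## III. Quota-Fair ε-Nets for Two Attributes

### A. The Rounding Scheme

**Theorem III.1.** There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$, let $X$ carry two attributes with $k$ groups, and let $\Lambda\ge C\,B(\varepsilon,d,k)$ be an integer. Suppose that $2\Lambda w_p\le1$ for all $p$. Then there is a quota-fair set $S$ with $\Lambda<|S|\le2\Lambda$ that meets every range $R$ with $w(R)\ge\varepsilon$. It also meets the quota of every cell.

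Call a range *heavy* if $w(R)\ge\varepsilon$, and put $M=\varepsilon\Lambda$.

> **Algorithm 1: Quota-Preserving Rounding**
>
> 1. Delete all points of weight zero. While some attribute has two groups of weight at most $1/(4\Lambda)$, merge them.
> 2. Choose $\lambda\in(\Lambda,2\Lambda]$ so that few targets are close to integers (Lemma III.1).
> 3. Starting from $y=\lambda w$, reduce the number of fractional points without changing any group sum (Lemma III.3).
> 4. Use the room inside the quotas to reduce that number to at most $M/4$ (Lemma III.4).
> 5. Apply Lemma II.2 and return $S$.

Steps 3 and 4 will keep $y(R)>M/2$ for every heavy range. Each heavy range then contains a point with $y_p=1$, and Step 5 selects that point.

Step 1 is harmless. A group formed by merging has target at most $1$. Each original group inside it has target strictly between $0$ and $1$. So if the merged group meets its quota, all its constituents do.

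From now on, "group" refers to the partitions after Step 1, while "cell" keeps its original meaning. Each attribute has at most one group of weight at most $1/(4\Lambda)$. The number $\kappa$ of groups therefore satisfies $2\le\kappa\le\min\{k,10\Lambda\}$. The hypothesis on $\Lambda$ gives
$$M\ge Cd\ln\frac1\varepsilon,\qquad M^2\ge\frac{Cd\kappa}{10}.\tag{III.1}$$
For the second inequality, either $M\ge C\sqrt{dk}$, or $\Lambda\ge Cd/\varepsilon^2$ and hence $M^2\ge Cd\Lambda$. Below, $C$ is sufficiently large, and the constants hidden in $O(\cdot)$ do not depend on it.

### B. Choosing the Size

A group is *$\delta$-tight* if its target is at distance less than $\delta$ from an integer. For $i\ge0$ put
$$\delta_i=2^{i-12}M/\kappa .$$

**Lemma III.1.** There is an integer $\lambda\in(\Lambda,2\Lambda]$ such that, for every $i\ge0$, at most $4^iM/32$ groups are $\delta_i$-tight.

*Proof.* Choose $\lambda$ uniformly at random. Consider a group of weight $\mu>1/(4\Lambda)$, and let $\delta\le1/2$. At most $\Lambda\mu+2\le9\Lambda\mu$ integers are at distance less than $\delta$ from $[\Lambda\mu,2\Lambda\mu]$. Each of them makes the group $\delta$-tight for at most $2\delta/\mu+1$ values of $\lambda$. So the group is $\delta$-tight with probability at most $18\delta+9\mu$. This bound is trivial for $\delta>1/2$.

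The group weights sum to $2$, and at most two groups were excluded. Hence the expected number of $\delta_i$-tight groups is at most $18\delta_i\kappa+20\le20\delta_i\kappa$, using (III.1). By Markov's inequality, the number exceeds
$$2^{i+2}\cdot20\,\delta_i\kappa=\frac{80}{4096}\,4^iM<\frac{4^iM}{32}$$
with probability at most $2^{-i-2}$. These probabilities sum to $1/2$. ∎

### C. Moves That Protect the Ranges

The rounding is divided into *phases*. A phase has a starting point $x\in[0,1]^X$ and parameters $\gamma,\theta\in(0,1/2]$ and $\rho\ge0$. It changes only coordinates that are currently fractional.

Take a maximal family of traces on $F(x)$ with pairwise symmetric differences greater than $\rho$. Add the set $F(x)$ itself. Call the resulting family $\mathcal T$ and put $m=|\mathcal T|$. Define
$$\Phi(y)=\sum_{T\in\mathcal T}\phi_T(y),\qquad \phi_T(y)=\prod_{p\in T}\left(\frac{1-\theta y_p}{1-\theta x_p}\right)^{\gamma}.$$

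Let $y$ be the current point. A subspace $V\subseteq\mathbb R^{F(y)}$ is *admissible* if either

1. $V$ is spanned by one nonzero vector with at most $1/\gamma$ nonzero coordinates, or
2. $\dim V>\gamma|F(y)|+2$.

A *move along $V$* replaces $y$ by a point $y'\in(y+V)\cap[0,1]^X$ with $F(y')\subsetneq F(y)$ and $\Phi(y')\le(1+\frac1{2n})\Phi(y)$.

**Lemma III.2.** A move exists along every admissible subspace. After any sequence of moves in a phase, every range $R$ satisfies
$$y(R)\ge(1-\theta)x(R)-\rho-\frac{\ln(2m)}{\gamma\theta}.\tag{III.2}$$

*Proof.* For a direction $v$, put $u_p=\theta v_p/(1-\theta y_p)$. The second derivative of $\Phi$ at $y$ in direction $v$ is $\gamma^2Q(u)-\gamma D(u)$, where
$$Q(u)=\sum_T\phi_T(y)\Big(\sum_{p\in T}u_p\Big)^2,\qquad D(u)=\sum_T\phi_T(y)\sum_{p\in T}u_p^2 .$$

In case 1, Cauchy–Schwarz gives $\gamma Q\le D$ at every point of the segment $(y+V)\cap[0,1]^X$. So $\Phi$ is concave on the segment, and one endpoint is a move.

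In case 2, let $f=|F(y)|$ and view $Q$ and $D$ as matrices on $\mathbb R^{F(y)}$. Then $D$ is the diagonal of $Q$, and it is positive definite because $F(x)\in\mathcal T$. The positive semidefinite matrix $D^{-1/2}QD^{-1/2}$ has trace $f$. At most $\gamma f$ of its eigenvalues are therefore at least $1/\gamma$. It follows that the Hessian of $\Phi$ is negative definite on a subspace of $V$ of dimension at least three.

The same argument applies at every point of $(y+V)\cap[0,1]^X$ whose fractional set is $F(y)$. No such point minimizes $\Phi$ over this compact set, so any minimizer is a move.

A phase has at most $n$ moves and starts with $\Phi(x)=m$. Hence $\phi_T(y)\le2m$ for all $T\in\mathcal T$. Take logarithms and use $\theta t\le-\ln(1-\theta t)\le\theta t/(1-\theta)$ for $t\in[0,1]$. This gives
$$\frac{\theta\,y(T)}{1-\theta}\ge\theta\,x(T)-\frac{\ln(2m)}\gamma ,$$
and so $y(T)\ge(1-\theta)x(T)-\ln(2m)/(\gamma\theta)$.

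By maximality, $R\cap F(x)$ differs from some $T\in\mathcal T$ in at most $\rho$ points. Moreover, $|y_p-(1-\theta)x_p|\le1$ for all $p$, and $y=x$ outside $F(x)$. This proves (III.2). ∎

### D. Rounding with Fixed Group Sums

**Lemma III.3.** Let $\Lambda\le\lambda\le2\Lambda$ and $\lambda w\in[0,1]^X$, and assume the first inequality in (III.1). There is $y\in[0,1]^X$ such that:

- $y(G)=\lambda w(G)$ for every group $G$, and every cell sum lies in its quota;
- $|F(y)|\le4\kappa+8$;
- $y(R)\ge0.8M$ for every heavy range $R$.

*Proof.* Start with $y=\lambda w$. Let $J\ge0$ be least with $2^J\lambda\ge n$, and perform rounds $j=J,J-1,\dots,0$.

In round $j$, write $2^jy=z+x$ with $z$ integral and $x\in[0,1)^X$. Run a phase from $x$ with
$$\gamma=\tfrac14,\qquad\theta_j=2^{-j/2}/40,\qquad\rho=0 .$$
While there are $f>4\kappa+8$ fractional points, let $V$ consist of the directions that preserve all group sums and the sum of each cell with at least two fractional points. Then
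$$\dim V\ge f-\kappa-f/2>f/4+2,$$
so we can move along $V$. If the phase ends at $x'$, set $y=2^{-j}(z+x')$.

The vector $y$ stays in $[0,1]^X$, since $x_p>0$ implies $z_p+1\le2^j$. Group sums are unchanged. Cell quotas are preserved by $(\star)$, applied at scale $2^j$.

After round $j$, all but $4\kappa+8$ coordinates of $y$ are multiples of $2^{-j}$. So the support has at most $2^j\lambda+4\kappa+8$ points. Consequently, round $j$ begins with a support of size at most $52\cdot2^j\Lambda$. By Lemma II.1, its family size $m_j$ satisfies $\ln(2m_j)=O(d(j+\ln(2\Lambda/d)))$.

By (III.2) and $z\ge0$, round $j$ replaces $y(R)$ by at least
$$(1-\theta_j)\,y(R)-160\cdot2^{-j/2}\ln(2m_j).$$
We have $\sum_j\theta_j<0.1$. The additive losses sum to $O(d\ln(2\Lambda/d))$. This is at most $0.1M$, because $\Lambda/d\ge(C/\varepsilon)\ln(1/\varepsilon)$. A heavy range starts with $y(R)\ge M$ and therefore ends with $y(R)\ge0.8M$. ∎

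### E. Using the Room inside the Quotas

Let $H(y)$ be the bipartite multigraph whose vertices are the groups and whose edges are the fractional points. Each point joins its two groups. Degrees below refer to $H(y)$, and they never increase.

Fixed group sums leave too few dimensions when $H(y)$ consists mostly of long paths. We cut such a path by spreading a small change over many of its groups. Each group will be used for this at most once.

**Lemma III.4.** Let $L\ge1$ be an integer, and put $\ell=8L$ and $\gamma=1/(64\ell)$. Let $y$ have $f\ge1/\gamma$ fractional points. Suppose each group is labeled *free*, *blocked* or *used*, that at most $f/8$ groups are blocked, and that the following holds.

> (U) Every used group has degree at most $2$. If its degree is $2$, it is joined to a group of degree $1$ by a path with fewer than $\ell$ edges whose inner vertices have degree $2$.

Then there is a move with these properties:

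1. It preserves $y(X)$ and the sum of every cell with at least two fractional points.
2. It preserves the sum of every group of degree at least $2$, except for some free groups, whose sums change by at most $1/L$.
3. After these exceptional groups are labeled used, (U) holds again.

*Proof.* Deleting edges preserves (U). Indeed, follow the given path up to its first deleted edge, or to its end if there is none. If the used group still has degree $2$, this walk stops at a group of degree $1$.

Let $n_j$ be the number of groups of degree $j$, and put
$$\xi=n_1+\sum_{j\ge3}(j-2)n_j=2f-2\sum_{j\ge2}n_j .$$

**Case 1: $H(y)$ has a cycle with at most $1/\gamma$ edges.** Parallel edges count as a cycle. If some cell has two fractional points, choose the cycle they form. Move along the vector that alternates between $1$ and $-1$ on the cycle. This preserves all the required sums.

In the remaining cases every cell has at most one fractional point.

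**Case 2: $\xi>8\gamma f$.** Let $V$ consist of the directions that preserve $y(X)$ and the sums of all groups of degree at least $2$. Since $\gamma f\ge1$,
$$\dim V\ge\xi/2-1>4\gamma f-1\ge\gamma f+2 .$$
Move along $V$.

**Case 3: neither case applies.** A *thread* is a path on $\ell$ vertices, all of degree $2$ in $H(y)$.

*Claim. Some thread contains $2L$ free groups of the same attribute.*

At most $3\xi\le24\gamma f$ edge ends lie at groups of degree other than $2$. Hence $n_2\ge f-12\gamma f$. The groups of degree $2$ induce at most $12\gamma f$ paths, together with some cycles. There are at most $\gamma f$ cycles, since each has more than $1/\gamma$ edges.

Cut these components into disjoint threads, discarding fewer than $\ell$ vertices from each. The threads cover at least
$$f-12\gamma f-13\gamma\ell f\ge f/2$$
vertices. By (U), at most $\ell n_1\le8\gamma\ell f=f/8$ groups of degree $2$ are used. At most $f/8$ are blocked. So in some thread at least half of the vertices are free. Of these $4L$ or more groups, $2L$ belong to one attribute. This proves the claim.

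Write this thread as $G_1,\dots,G_\ell$, and let the point $p_j$ join $G_j$ to $G_{j+1}$. Call the $2L$ groups from the claim *chosen*. Put $h_0=0$ and
$$h_j-h_{j-1}=\begin{cases}1/L&\text{if $G_j$ is among the first $L$ chosen groups},\\-1/L&\text{if $G_j$ is among the last $L$ chosen groups},\\0&\text{otherwise}.\end{cases}$$
Then $h_\ell=0$ and $\max_jh_j=1$. Define $v_{p_j}=(-1)^jh_j$ for $1\le j<\ell$, and let $v$ vanish elsewhere. We have
$$v(G_j)=(-1)^j(h_j-h_{j-1}).$$
Thus $|v(G)|=1/L$ for chosen groups, and $v(G)=0$ for all others. Summing over the attribute that has no chosen group gives $v(X)=0$.

The support of $v$ has fewer than $\ell\le1/\gamma$ points, so there is a move $y'=y+tv$. Some coordinate of $v$ has absolute value $1$, so $|t|\le1$. This proves properties 1 and 2.

The move deletes an edge of the thread. From a chosen group that still has degree $2$, follow the thread toward that edge until the first deleted edge is reached. The walk stops at a group of degree $1$. This proves property 3. ∎

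### F. The Size Guarantee

*Proof of Theorem III.1.* Take $\lambda$ from Lemma III.1 and $y$ from Lemma III.3. Initially no group is used.

We run phases in decreasing order of $i\ge0$. Phase $i$ applies Lemma III.4 as long as
$$4^{i-1}M<|F(y)|\le4^iM .$$
Its parameters are
$$L_i=\lceil1/\delta_i\rceil,\qquad\gamma_i=\frac1{512L_i},\qquad\theta_i=\frac{2^{-i/2}}{40},\qquad\rho_i=\frac{2^{-i}M}{20}.$$
An unused group is blocked if it is $\delta_i$-tight, and is free otherwise.

We first check the hypotheses of Lemma III.4. If phase $i$ occurs, then $4^{i-1}M<4\kappa+8\le8\kappa$, and so $\delta_i<1$. Hence
$$L_i\le2^{13-i}\kappa/M .$$
By (III.1), $1/\gamma_i\le2^{22}\kappa/M\le M/4<|F(y)|$. By Lemma III.1, at most $4^iM/32<|F(y)|/8$ groups are blocked. Finally, $L_i$ does not decrease from one phase to the next, so (U) carries over.

Next we check the quotas. An unused group of degree at least $2$ still has exactly its target sum. When it becomes used, that target is at distance at least $\delta_i$ from every integer, and its sum changes by at most $1/L_i\le\delta_i$. So it stays within its quota. Its sum is then fixed until its degree is at most $1$. Groups and cells with at most one fractional point are protected by $(\star)$. Thus all quotas hold throughout, and $y(X)=\lambda$.

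It remains to bound the loss of a heavy range. Phase $i$ starts with at most $4^iM$ fractional points. Lemma II.1 gives $\ln(2m_i)=O(d(i+1))$. Therefore
$$\sum_i\frac{\ln(2m_i)}{\gamma_i\theta_i}=O\left(\frac{d\kappa}M\right)\sum_{i\ge0}(i+1)2^{-i/2}\le0.1M,$$
where the last step uses (III.1). Also $\sum_i\theta_i<0.1$ and $\sum_i\rho_i\le0.1M$. By (III.2), every heavy range ends with
$$y(R)\ge0.9\cdot0.8M-0.2M>M/2 .$$

At most $M/4$ points remain fractional, so $R$ contains a point with $y_p=1$. Lemma II.2 yields a set of size $\lambda$ that contains all such points and meets every quota. ∎

**Remark III.1 (Running time).** If the ranges are listed, the construction uses a number of real operations polynomial in $n+|\mathcal R|$. The size $\lambda$ is found by enumeration, and the families $\mathcal T$ are built greedily.

Only the minimization in case 2 of Lemma III.2 must be replaced. In the three-dimensional subspace found there, choose a unit vector orthogonal to $y$ and to $\nabla\Phi(y)$. Advance by $s=cn^{-4}$, or until a new coordinate becomes integral, and repeat. Each full step increases $\|y\|_2^2$ by $s^2$, so there are at most $n/s^2+1$ steps. Third derivatives of $\Phi$ in unit directions are $O(n^{3/2}\Phi)$. Hence $\Phi$ grows by a total factor $1+O(n^{5/2}s)$. This is at most $1+\frac1{2n}$ for a small constant $c$.

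### G. Consequences for DP, Custom Ratios and Relaxed Quotas

**Corollary III.1.** For two attributes under DP and $0<\varepsilon\le1/2$, there is a quota-fair $\varepsilon$-net of size $O(B(\varepsilon,d,k))$. More generally, suppose $w_p\ge1/(\Gamma n)$ for all $p$, and put $\Lambda=\lceil C\,B(\varepsilon/\Gamma,d,k)\rceil$. If $2\Lambda w_p\le1$ for all $p$, there is an $\varepsilon$-net of size at most $2\Lambda$ that is quota-fair for $w$.

*Proof.* A range with $|R|\ge\varepsilon n$ has $w(R)\ge\varepsilon/\Gamma$, so Theorem III.1 applies. Under DP we have $\Gamma=1$. The condition on $w$ can then fail only if $n<2\Lambda$, in which case we take $S=X$. ∎

Here $\Gamma$ plays the role of the distribution-shift parameter of [1].

**Corollary III.2.** Let $0<\varepsilon,\eta\le1/2$, and let $\lambda$ be an integer with $\lambda w\in[0,1]^X$.

1. For two attributes and $\lambda\ge CA_\varepsilon/\eta$, some set $S$ of size $\lambda$ meets all heavy ranges and satisfies $\big||S\cap G|-\lambda w(G)\big|<1+\eta$ for every group $G$.
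2. For one attribute and $\lambda\ge CA_\varepsilon$, some quota-fair set of size $\lambda$ meets all heavy ranges.

*Proof.* In part 2, add the trivial attribute $\{X\}$. Put $\Lambda=\lambda$, and perform Steps 1 and 3 of Algorithm 1. Then run one phase with $\theta=0.1$ and $\rho=0.1M$, until at most $M/4$ points are fractional. It starts with at most $48\Lambda$ fractional points, so $\ln(2m)=O(d\ln(2/\varepsilon))$.

For part 1, use Lemma III.4 with $L=\lceil1/\eta\rceil$ and no blocked groups. Its hypothesis holds because $M/4\ge512L$. A group with target $t$ keeps its sum in $[\lfloor t-\eta\rfloor,\lceil t+\eta\rceil]$, which gives the stated error. A merged group has $t\le1/2$ and receives at most one point, so its constituents meet their quotas.

For part 2, take $\gamma=1/4$ and use the subspace from Case 2 of Lemma III.4. Its dimension is at least $f/2-1$, which exceeds $f/4+2$ because $f>M/4>12$. All quotas are preserved by $(\star)$.

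In both parts $\ln(2m)/(\gamma\theta)\le0.1M$. So every heavy range ends with $y(R)>M/2$, and we finish with Lemma II.2. ∎

## IV. Lower Bounds

Throughout this section $w$ is uniform. Every weight we specify is rational, so it is realized by a sufficiently large finite set.

### A. Two Attributes

A lower bound must exclude every small size on a single dataset. We first build a gadget that excludes an interval of sizes. Like a vernier scale, it divides the same mass into $L+1$ equal groups and into $L$ equal groups.

**Lemma IV.1.** For every integer $L\ge1$, there is a gadget of prescribed weight $g$ with $2L+1$ groups and two disjoint subsets $U^0,U^1$, each of weight at least $g/12$, with the following property. A quota-fair set of size $\lambda$ misses $U^0$ or $U^1$ whenever

- $L=1$ and $\lambda g\le2$, or
- $L\ge2$ and $L\le\lambda g\le L+1$.

*Proof.* For $L=1$, the first attribute splits the gadget into two equal groups, and the second attribute has one group. Let $U^0$ and $U^1$ be the halves of one of the two equal groups. That group has target at most $1$, so they cannot both be met.

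For $L\ge2$, take groups $G_0,\dots,G_L$ of the first attribute and $G'_1,\dots,G'_L$ of the second. The only cells are
$$P_j=G_{j-1}\cap G'_j,\qquad P'_j=G_j\cap G'_j\qquad(1\le j\le L),$$
with weights
$$w(P_j)=\frac{(L+1-j)g}{L(L+1)},\qquad w(P'_j)=\frac{jg}{L(L+1)}.$$
Each $G_j$ has weight $g/(L+1)$, and each $G'_j$ has weight $g/L$. In the stated range of sizes, a quota-fair set $S$ has at most one point in each $G_j$ and at least one in each $G'_j$.

Suppose $S$ meets $P'_i$ and $P_j$ for some $i<j$. It also meets each of $G'_{i+1},\dots,G'_{j-1}$. This gives $j-i+1$ distinct points in the $j-i$ groups $G_i,\dots,G_{j-1}$, a contradiction.

Put $h=\lfloor L/2\rfloor$ and
$$U^0=P'_1\cup\dots\cup P'_h,\qquad U^1=P_{h+1}\cup\dots\cup P_L .$$
Then $S$ misses one of these sets. Each has weight at least $\frac{h(h+1)}{2L(L+1)}\,g\ge g/12$. ∎

**Theorem IV.1.** Let $d\ge1$, $k\ge5d$ and $0<\varepsilon\le1/12$. There is a range space of VC dimension at most $d$, with two attributes and at most $k$ groups, in which every quota-fair $\varepsilon$-net has size
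$$\Omega\left(\min\left\{\frac{\sqrt{dk}}\varepsilon,\frac d{\varepsilon^2}\right\}\right).$$
The ranges can be realized by axis-parallel cubes in $\mathbb R^d$.

*Proof.* Put
$$s=\left\lfloor\frac1{12\varepsilon}\right\rfloor,\qquad r=\min\left\{s,\left\lfloor\sqrt{\frac k{5d}}\right\rfloor\right\},\qquad g=\frac1{ds}.$$
For each $L=1,\dots,r$, take $d$ disjoint copies of the gadget, each of weight $g$. Any remaining weight forms one extra cell with its own two groups. There are at most $d(r^2+2r)+2\le5dr^2\le k$ groups.

Let $U^0_{L,c}$ and $U^1_{L,c}$ be the distinguished sets in copy $c$. The ranges are
$$R_{L,\sigma}=\bigcup_{c=1}^dU^{\sigma_c}_{L,c}\qquad(1\le L\le r,\ \sigma\in\{0,1\}^d).$$
Each has weight at least $dg/12\ge\varepsilon$. A shattered set lies inside one range. It has at most one point in each of the $d$ parts of that range, since no range separates two points of a part. So the VC dimension is at most $d$.

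Let $S$ be quota-fair of size $\lambda\le(r+1)ds$. Put $L=\max\{1,\lceil\lambda g\rceil-1\}$, so that $L\le r$. Lemma IV.1 applies to all $d$ copies for this $L$. In copy $c$, choose $\sigma_c$ so that $S$ misses $U^{\sigma_c}_{L,c}$. Then $S$ misses $R_{L,\sigma}$. Every quota-fair net therefore has more than $(r+1)ds$ points, which is the claimed bound.

For the realization, choose widely separated points $o_1,\dots,o_r\in\mathbb R^d$, and let $e_c$ be the $c$th unit vector. Place $U^0_{L,c}$ close to $o_L+e_c$ and $U^1_{L,c}$ close to $o_L-e_c$. Place all other points far away. With $I_0=[-\frac12,\frac32]$ and $I_1=[-\frac32,\frac12]$, the cube $o_L+\prod_cI_{\sigma_c}$ contains exactly $R_{L,\sigma}$. ∎

**Corollary IV.1 (Optimal size).** There is an absolute constant $\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $d,k\ge2$, the following holds. Over all range spaces of VC dimension at most $d$ with two attributes and at most $k$ groups, the worst-case size of a smallest DP quota-fair $\varepsilon$-net is $\Theta(B(\varepsilon,d,k))$. If $k$ is unrestricted, it is $\Theta(d/\varepsilon^2)$.

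*Proof.* The upper bound is Corollary III.1. The lower bound $\Omega(A_\varepsilon)$ holds even with trivial attributes. For $d=2$ it is Lemma II.3.

For $d\ge3$, take $\lfloor d/3\rfloor$ disjoint copies of the space in Lemma II.3 with parameter $2\varepsilon$. As ranges, use all unions of at most one range from each copy. Each copy contributes at most $3$ to the VC dimension. An $\varepsilon$-net must be a $2\varepsilon$-net on more than half of the copies, since otherwise it misses a union of weight at least $\varepsilon$. This gives $\Omega(A_\varepsilon)$.

If $k<5d$, then $B=O(A_\varepsilon)$. Otherwise Theorem IV.1 supplies the second term of $B$. ∎

### B. Three Attributes

With three attributes, a gadget can exclude a size outright, however small its weight. This lets us exclude almost all scales on one dataset.

**Theorem IV.2.** For infinitely many $n$, there are $n$ points on a line, with three attributes and $O(\log n)$ groups, such that every quota-fair $\frac1{15}$-net for intervals has more than $n/4$ points.

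*Proof.* For a positive integer $u$, take three $2\times2$ tables $T_0,T_1,T_2$ with $u$ points in each entry. Their rows are groups of the second attribute, and their columns are groups of the third. Each of these groups has $2u$ points.

The first attribute has four groups, each with $3u$ points:

- the diagonal of $T_1$, together with one diagonal entry of $T_0$;
- the antidiagonal of $T_1$, together with the other diagonal entry of $T_0$;
- the diagonal of $T_2$, together with one antidiagonal entry of $T_0$;
- the antidiagonal of $T_2$, together with the other antidiagonal entry of $T_0$.

Suppose this gadget is part of a dataset of size $n$, and $S$ is quota-fair of size $\lambda$ with $2u\le n/\lambda\le3u$. Then $S$ has at most one point in each row and column. So it cannot meet both the diagonal and the antidiagonal of one table.

On the other hand, $S$ meets all four groups above. The first two force it to meet the diagonal of $T_0$. The last two force it to meet the antidiagonal of $T_0$. This is a contradiction.

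Now take one gadget for each $u\in\{2\cdot2^j,\,3\cdot2^j:0\le j\le J\}$. Then $n=60(2^{J+1}-1)$, and there are $32(J+1)$ groups. The intervals $[2u,3u]$ cover $[4,9\cdot2^J]$. Since $n/(9\cdot2^J)<14$, no quota-fair set has size between $14$ and $n/4$.

Place the points on a line in any order, and divide them into $15$ intervals of equal cardinality. A $\frac1{15}$-net has at least $15$ points. If it is quota-fair, it must therefore have more than $n/4$. ∎

## V. Conclusion

We determined how the number of protected attributes affects the size of a net that meets every quota. With no restriction on the number of groups, the worst-case size is $\Theta(\frac d\varepsilon\log\frac1\varepsilon)$ for one attribute, $\Theta(d/\varepsilon^2)$ for two, and $\Theta(n)$ for three. For two attributes we also found the exact dependence on the number of groups, up to constant factors. Allowing an error slightly greater than one record restores the classical size.

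We have not shown that the dependence on $\Gamma$ in Corollary III.1 or on $\eta$ in Corollary III.2 is optimal. It also remains open whether the optimal two-attribute size can be reached in near-linear time, as target-stratified sampling does for one attribute.
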